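# Online Algorithms for Two-Variable Integer Programming and Fixed-Dimension Integer Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer programs whose $m$ constraints arrive one at a time. The coefficients have at most $\varphi$ bits and the variables range over $[-2^\varphi,2^\varphi]$. For two variables and a fixed objective, we report an optimum after every constraint with $O(\varphi+m\log m)$ arithmetic operations in total. In any fixed dimension, we report a feasible integer point after every constraint, as long as one exists, with $O(\varphi+m\log\varphi)$ operations in total. Both algorithms are deterministic and use rational numbers of size $O(\varphi)$. Thus the cost of the Euclidean algorithm is incurred once for the whole sequence. For optimization in three variables, in contrast, every two further constraints can pose a new greatest-common-divisor problem.

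## 1 Introduction

An integer program in few variables has a combinatorial cost, which comes from its $m$ constraints, and a number-theoretic cost, which comes from its $\varphi$-bit coefficients. Eisenbrand and Laue [6] showed that in the plane these costs add up: $O(m+\varphi)$ arithmetic operations suffice. The second term is the running time of one call to the Euclidean algorithm.

Often the constraints are not all known in advance. One computes a solution, inspects it, adds a constraint and solves again. A single new constraint can move the solution far away and change the shape of the feasible region around it. Must the number-theoretic cost be paid again each time?

We answer this question for programs which start from the box $[-2^\varphi,2^\varphi]^d$ and from which no constraint is ever deleted.

- For $d=2$ and a fixed objective, all $m$ successive optima can be computed online with $O(\varphi+m\log m)$ operations (Theorem 1).
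- For every fixed $d$, a feasible integer point can be maintained with $O(\varphi+m\log\varphi)$ operations (Theorem 2).
- For $d\geqslant3$, maintaining the optimum is at least as hard as solving about $m/2$ unrelated gcd problems (Theorem 3).

### Related Work

Lenstra [11] gave a polynomial algorithm for integer programming in fixed dimension. Eisenbrand [5], using the sampling method of Clarkson [4], obtained an expected number of $O(m+\varphi\log m)$ operations. For two variables, Eisenbrand and Rote [7] had reached this bound deterministically, and Eisenbrand and Laue [6] removed the logarithm. All of these algorithms receive the constraints at once.

Harvey [8] builds the integer hull of a polygon, constraint by constraint, in time $O(m\varphi)$. He also shows that the hull can have $\Omega(m\varphi)$ edges, so a faster method cannot afford to store it. For real variables, the intersection of half-planes can be maintained in logarithmic time per insertion (Preparata [14], in dual form), and Buzer [2] derived a linear-time incremental feasibility test from the method of Megiddo [12].

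The table lists the total cost of answering after each of $m$ constraints. For $m=\varphi$, the earlier methods give quadratic bounds or worse, while ours give $O(m\log m)$.

| Method | dimension | answer | total complexity |
|---|---|---|---|
| Restarting Eisenbrand and Laue [6] | 2 | optimum | $O(m^2+m\varphi)$ |
| Integer hull, Harvey [8] | 2 | optimum | $O(m\varphi)$ |
| **This paper** | 2 | optimum | $O(\varphi+m\log m)$ |
| Restarting [4,5] (randomized) | fixed | optimum or feasible point | $O(m^2+m\varphi\log m)$ |
| **This paper** | fixed | feasible point | $O(\varphi+m\log\varphi)$ |

As in [6], we work in the *arithmetic complexity model*. The four basic operations, comparisons and rounding down have unit cost, as do operations on indices and pointers. Every fraction that we use is an expression of bounded size in $O(\varphi)$-bit integers, so no gcd computations are hidden in cancellations. We make no claims about the bit model. Constants may depend on $d$, and $m,\varphi\geqslant2$.

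*Problem 1 (Online optimization).* Given are $\varphi$ and $c\in\mathbb Z^d$. Then $m$ constraints $a^tx\leqslant\beta$ with $a\in\mathbb Z^d$, $\beta\in\mathbb Z$ arrive one at a time. All coefficients have at most $\varphi$ bits. After each arrival, report an integer point of $[-2^\varphi,2^\varphi]^d$ which maximizes $c^tx$ subject to the constraints so far, or report that no integer point of the box satisfies them.

*Problem 2 (Online feasibility).* This is Problem 1 with $c=0$.

A constraint may depend on the earlier answers. We replace each right-hand side $\beta$, including those of the box, by $\beta+1/2$, and denote the resulting current polytope by $P$. This does not change the feasible integer points, and it puts them into the interior of $P$. Hence we can stop as soon as $P$ is not full-dimensional.

The planar algorithm develops the idea from [6] that many truncations of one polygon can be served by binary search in one list of convergents. We show that the list can also be reused when the polygon changes, at a price which is logarithmic in the ratio of the old and the new area. In higher dimension, a reduced lattice basis gives us $d$ linear systems whose solutions can be rounded to a feasible integer point. We show that this basis has to be replaced only $O(\log\varphi)$ times.

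## 2 Preliminaries from Number Theory and Linear Programming

This section collects our tools and adapts them to changing input.

### 2.1 The Convergents of a Moving Number

We use the following facts on continued fractions, see [9]. For $s\in\mathbb Q$, let $s_0=s$, $a_n=\lfloor s_n\rfloor$ and $s_{n+1}=1/(s_n-a_n)$. The expansion ends when $s_n$ is an integer. Put $(p_{-2},q_{-2})=(0,1)$, $(p_{-1},q_{-1})=(1,0)$ and
$$(p_n,q_n)=a_n(p_{n-1},q_{n-1})+(p_{n-2},q_{n-2}).$$
Then $p_nq_{n-1}-p_{n-1}q_n=\pm1$, and for $n\geqslant0$ we have $q_n\geqslant q_{n-1}$ and $q_{n+2}\geqslant2q_n$. The error $|q_ns-p_n|$ is zero at the last index and at most $1/q_{n+1}$ at every earlier index $n\geqslant-1$. Each pair can be computed from $s$ and the two preceding pairs in constant time.

For $n\geqslant0$, let $J_n$ be the open interval with endpoints $p_n/q_n$ and $(p_n+p_{n-1})/(q_n+q_{n-1})$. It consists of the numbers whose expansion begins with $a_0,\dots,a_n$ and does not end there. In particular, the intervals $J_n$ are nested.

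For $N>0$, let $L(s,N)$ be the array of all pairs $(p_n,q_n)$ with $n\geqslant-1$ and $q_n^2\leqslant N$. If $s$ has size $O(\varphi)$, it has $O(\varphi)$ entries. Given $R>0$ with $R^2\leqslant N$, binary search finds the last entry $(p,q)$ with $q\leqslant R$ in $O(\log\varphi)$ steps. This entry satisfies
$$0\leqslant q\leqslant R,\qquad |qs-p|\leqslant1/R. \tag{1}$$

**Lemma 1.** *Let $s,s'$ and $N,N'>0$ be rationals of size $O(\varphi)$. Suppose that $|s-s'|\leqslant\varepsilon$ and $\varepsilon N\geqslant1$. Then $L(s,N)$ can be turned into $L(s',N')$ with $O(\log\varphi+\log(2+\varepsilon N'))$ operations.*

*Proof.* By binary search, find the last index $n$ of the old array with $s'\in J_n$ and $q_n^2\leqslant N'$, where $n=-1$ if there is none. Cut off the array behind this index. What remains is an initial part of $L(s',N')$, and we append the missing entries one by one. It remains to count them.

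Let primes refer to the expansion of $s'$. Consider an entry of $L(s',N')$ with index $n\geqslant0$ such that the index $k=n+4$ exists and $(q'_k)^2<1/\varepsilon$. We claim that this entry was kept. An endpoint $e$ of $J'_n$ has denominator at most $2q'_n\leqslant q'_k/2$. So $e$ differs from the reduced fraction $p'_k/q'_k$, and
$$|s'-e|\geqslant\Big|e-\frac{p'_k}{q'_k}\Big|-\Big|s'-\frac{p'_k}{q'_k}\Big|\geqslant\frac{2}{(q'_k)^2}-\frac1{(q'_k)^2}>\varepsilon.$$
Since $s'\in J'_n$, it follows that $s\in J'_n$. The two expansions therefore agree up to index $n$, and $s'\in J'_n=J_n$. Moreover $q_n^2<1/\varepsilon\leqslant N$, so the entry was in the old array. This proves the claim.

Consequently all but at most four of the appended entries satisfy $1/\varepsilon\leqslant(q'_n)^2\leqslant N'$. As the denominators at least double every two steps, there are $O(\log(2+\varepsilon N'))$ of them. ∎

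### 2.2 Width and Reduced Bases

The *$i$-th successive minimum* of a norm on $\mathbb R^d$ is the least $\lambda$ such that $\mathbb Z^d$ contains $i$ linearly independent vectors of norm at most $\lambda$. By Minkowski's second theorem [3], the product of the $d$ successive minima is at most $2^d$ divided by the volume of the unit ball.

For a full-dimensional polytope $P$, the width $w_u(P)=\max\{u^t(x'-x)\mid x,x'\in P\}$ is a norm as a function of $u$. We denote its successive minima by $\omega_1(P)\leqslant\dots\leqslant\omega_d(P)$. They do not increase when $P$ shrinks. As in [11], we approximate the width by means of an inscribed simplex. Here $\|\cdot\|$ is the Euclidean norm.

**Lemma 2.** *Let $P\subseteq\mathbb R^d$ be a polytope given by $O(m)$ constraints of size $O(\varphi)$. With $O(m)$ operations one can either detect that $P$ is not full-dimensional, or find a nonsingular rational matrix $E$ of size $O(\varphi)$ with*
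$$d^{-1/2}\,\|Eu\|\leqslant w_u(P)\leqslant2^{d+1}\|Eu\|\qquad\text{for all }u\in\mathbb R^d. \tag{2}$$

*Proof.* We solve $O(1)$ linear programs, each in linear time [12]. If $P$ is not empty, take a vertex $v_0$. For $i=1,\dots,d$, choose a nonzero linear form $\psi_i$ which vanishes on $e_1,\dots,e_{i-1}$. Find a vertex $v_i$ which maximizes $|\psi_i(x-v_0)|$ over $P$, and put $e_i=v_i-v_0$. If a maximum is zero, then $P$ is not full-dimensional. Otherwise the $e_i$ are linearly independent, and we take them as the rows of $E$.

The lower bound in (2) holds because $|u^te_i|\leqslant w_u(P)$. For $x\in P$, write $x-v_0=\sum_j\tau_je_j$. Applying $\psi_i$ and using the choice of $v_i$ gives $|\tau_i|\leqslant1+\sum_{j>i}|\tau_j|$. Hence $|\tau_i|\leqslant2^{d-i}$ and $|u^t(x-v_0)|\leqslant2^d\|Eu\|$, which gives the upper bound. ∎

For a basis $U=(u_1,\dots,u_d)$ of $\mathbb Z^d$, let $\Phi(E,U)$ be the product, over $i=1,\dots,d$, of the Gram determinants of $Eu_1,\dots,Eu_i$.

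**Proposition 1 ([10]).** *Let $d$ be fixed and let $E$ and $U$ have size $O(\varphi)$. The LLL algorithm transforms $U$ into a basis with $\|Eu_i\|\leqslant2^{(d-1)/2}\lambda_i$, where the $\lambda_i$ are the successive minima of $u\mapsto\|Eu\|$. Each exchange step multiplies $\Phi(E,U)$ by at most $3/4$, and the other steps leave it unchanged. A run with $\sigma$ exchange steps takes $O(1+\sigma)$ operations on numbers of size $O(\varphi)$.*

Since $\lambda_d$ is at most the largest norm of a column of $E$, the size of the output is $O(\varphi)$ with a constant that does not depend on the starting basis. If $E$ satisfies (2), then the output satisfies
$$w_{u_i}(P)\leqslant\gamma\,\omega_i(P)\quad\text{for }i=1,\dots,d,\qquad\text{where }\gamma=8^d. \tag{3}$$

### 2.3 Online Linear Feasibility

Megiddo's algorithm for linear programming rests on the following search procedure.

**Proposition 2 ([12]).** *For each fixed $D$ there is an $\alpha>0$ with the following property. Suppose that we are given $n$ hyperplanes in $\mathbb R^D$, and an oracle which tells for any hyperplane whether an unknown point $x^*$ lies on it and, if not, on which side. Then $O(1)$ oracle calls and $O(n)$ operations determine the position of $x^*$ relative to at least $\alpha n$ of the given hyperplanes.*

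The numbers in this procedure, and in the linear programming algorithm, are rational expressions of bounded size in the input coefficients. The idea of making Megiddo's method incremental is due to Buzer [2]. We include a proof of the form that we need.

**Lemma 3.** *Let $D$ be fixed. If $m$ linear inequalities of size $O(\varphi)$ in $D$ real variables arrive one at a time, then one can report a solution after each arrival, or report that none exists, with $O(m)$ operations in total on numbers of size $O(\varphi)$.*

*Proof.* We use induction on $D$. An inequality with zero left-hand side is either dropped or ends the process, which also settles $D=0$. Let $Q$ be the current polyhedron. We store a system which describes $Q$ and add every arriving inequality to it. While the system is empty, we report the origin. Otherwise we work in rounds.

A round applies Proposition 2 to the hyperplanes of the $n$ inequalities stored at its beginning. To answer an oracle call for a hyperplane $G$, we start the $(D-1)$-dimensional algorithm inside $G$. We feed it the stored inequalities and then the arriving ones, and we report its solutions until $Q\cap G$ is empty. At that moment we solve a linear program. If $Q$ is empty, we stop. Otherwise $Q$ lies strictly on one side of $G$, and this side is the answer of the oracle.

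At the end of the round, all answers are correct for every $x^*$ in an open set which contains the current $Q\neq\emptyset$. So the hyperplanes whose position has been determined do not meet $Q$, and we delete their inequalities. This does not enlarge $Q$. Indeed, a segment from $Q$ to a newly admitted point would leave $Q$ at a point where a deleted inequality is tight.

A round during which $n'$ inequalities arrive costs $O(n+n')$, and the next round begins with at most $(1-\alpha)n+n'$ inequalities. The values of $n$ thus sum to at most $m/\alpha$. ∎

## 3 Locating the Optimum in a Polygon

Let $d=2$. One extended gcd computation yields a unimodular transformation after which the objective is to maximize $x(1)$. We apply it to the box and to each arriving constraint. In this section we show that a single convergent confines the optimum to a constant number of lines.

Let $\ell$ be a leftmost and $r$ a rightmost vertex of $P$. Following [6], we use the line through these two points. Let $s$ be its slope and let $H=r(1)-\ell(1)$. We introduce coordinates $\xi,\eta$ by
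$$x=r-\xi(x)\binom1s+\eta(x)\binom01 .$$
Thus $\xi$ is the loss in the objective relative to $r$, and $\eta$ is the signed vertical distance from the line. For $0\leqslant h\leqslant H$, we define a truncated polygon and its thickness by
$$K_h=\{x\in P\mid\xi(x)\leqslant h\},\qquad f(h)=\max\{|\eta(x)|\mid x\in K_h\},$$
and we put $F=f(H)$. The function $f$ is nondecreasing. Shrinking $K_h$ towards $r$ shows that
$$f(\theta h)\geqslant\theta f(h)\qquad\text{for }0\leqslant\theta\leqslant1. \tag{4}$$
The polygon $P$ contains the triangle spanned by $\ell$, $r$ and a point with $|\eta|=F$. It lies in the parallelogram $0\leqslant\xi\leqslant H$, $|\eta|\leqslant F$. Therefore
$$HF/2\leqslant\operatorname{area}(P)\leqslant2HF. \tag{5}$$

We choose $h$ as follows. If $HF<16$, then $h=H$. Otherwise $h$ is the smallest of the numbers $2^{-i}H$, $i\geqslant0$, for which $hf(h)\geqslant16$. By (4) we have $hf(h)\leqslant4\cdot\frac h2f(\frac h2)$, so in both cases
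$$hf(h)<64,\qquad\text{and}\qquad h=H\ \text{ or }\ hf(h)\geqslant16. \tag{6}$$
From (6) and (4) we get $(h/4)^2\leqslant4h/f(h)\leqslant4H/F$. We can thus apply (1) with $R=h/4$ to the array $L(s,4H/F)$, and obtain coprime integers $p,q$ with
$$0\leqslant q\leqslant h/4,\qquad|qs-p|\leqslant4/h. \tag{7}$$

**Lemma 4.** *Let $u=(-p,q)^t$. Every optimal integer point $z$ of $P$ satisfies $|u^t(z-r)|<22$.*

*Proof.* For $x\in K_h$, the bounds (6) and (7) give
$$|u^t(x-r)|=|-\xi(x)(qs-p)+\eta(x)\,q|\leqslant4+hf(h)/4<20. \tag{8}$$
This settles the case $h=H$. So assume that $hf(h)\geqslant16$.

The vector $v=(q,p)^t$ is primitive and $u^tv=0$. The set $K_h-K_h$ is convex and symmetric, and it contains $h\binom1s$ and $f(h)\binom01$. In the representation
$$2v=\frac{2q}{h}\cdot h\binom1s+\frac{2(p-qs)}{f(h)}\cdot f(h)\binom01,$$
both coefficients have absolute value at most $1/2$. Hence there is a point $y$ such that $y$ and $y+2v$ lie in $K_h$.

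Suppose that $|u^t(z-r)|\geqslant22$. By (8), we have $z\notin K_h$ and $|u^t(z-y)|>2$. Thus there is a $\theta\in[0,1/2]$ such that $y'=(1-\theta)y+\theta z$ has an integral value $u^ty'$. The segment from $y'$ to
$$(1-\theta)(y+2v)+\theta z=y'+2(1-\theta)v$$
lies in $P$. The integer points of the line $u^tx=u^ty'$ follow each other in steps of $v$, and $2(1-\theta)\geqslant1$. So the segment contains an integer point. This point has $\xi\leqslant(1-\theta)h+\theta\,\xi(z)<\xi(z)$, which contradicts the optimality of $z$. ∎

## 4 An Online Algorithm for Two Variables

We store the upper and the lower boundary of $P$ in two balanced search trees. By standard methods [13,14], $O(\log m)$ operations suffice to find an extreme vertex in a given direction, to intersect $P$ with a line, and to intersect $P$ with a half-plane by splitting and joining the trees. We also store the array $L(s,4H/F)$ and a table of the first $O(\varphi)$ powers of two. For the initial polygon, all this is set up with $O(\varphi)$ operations.

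An arriving constraint is processed in four steps.

1. Update $P$. If its interior is empty, report infeasibility from now on. Otherwise compute $\ell$, $r$, $s$, $H$ and $F$.
2. Update the array $L(s,4H/F)$ with Lemma 1.
3. Compute $h$ and look up the pair $(p,q)$ of (7).
4. For each of the at most 44 integers $\delta$ with $|\delta-u^tr|<22$, find a best integer point of $P$ on the line $u^tx=\delta$. Report the best of these points, or infeasibility if there is none.

The answer is correct by Lemma 4.

### Analysis

Step 1 consists of one intersection and four searches for extreme vertices. It takes $O(\log m)$ operations.

For Step 3, write $f=\max\{f_+,f_-\}$, where $f_\pm(h)=\max\{\pm\eta(x)\mid x\in K_h\}$. Let $\xi_+$ be the $\xi$-coordinate of a vertex which maximizes $\eta$. By concavity, $f_+$ follows the upper boundary of $P$ on $[0,\xi_+]$ and is constant on $[\xi_+,H]$. The condition $hf_+(h)\geqslant16$ is monotone in $h$. One descent in the tree therefore finds the linear piece of $f_+$ on which it becomes true, or shows that it never does. Afterwards the condition can be tested for any $h$ in constant time. We treat $f_-$ in the same way. The exponent in $h=2^{-i}H$ is at most $\log_2(HF)=O(\varphi)$ when $HF\geqslant16$, and we find it by binary search. Together with the lookup, Step 3 takes $O(\log m+\log\varphi)$ operations.

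In Step 4, the predecessor of $(p,q)$ in the expansion of $s$ gives an integer vector $x_0$ with $u^tx_0=1$. The integer points of the line $u^tx=\delta$ are $\delta x_0+\mathbb Zv$. Each line thus requires one intersection with $P$ and a constant number of roundings, which makes $O(\log m)$ operations.

It remains to consider Step 2. Let $P'\subseteq P$ be the new polygon, and mark its parameters with primes. In the coordinates of the old polygon we have $\eta(r')-\eta(\ell')=(s'-s)H'$. Since $r'$ and $\ell'$ lie in $P$, it follows that
$$|s-s'|\leqslant\varepsilon:=2F/H'.$$
With $N=4H/F$ and $N'=4H'/F'$, the inequality $H'\leqslant H$ and (5) give
$$\varepsilon N=\frac{8H}{H'}\geqslant1,\qquad \varepsilon N'=\frac{8F}{F'}\leqslant32\,\frac{\operatorname{area}(P)}{\operatorname{area}(P')}.$$
So Lemma 1 applies, and the whole constraint is processed with
$$O\Big(\log m+\log\varphi+\log\frac{\operatorname{area}(P)}{\operatorname{area}(P')}\Big) \tag{9}$$
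operations in the worst case.

The last terms in (9) telescope. The initial area is $2^{O(\varphi)}$. Every full-dimensional polygon that occurs has three non-collinear vertices of size $O(\varphi)$, and hence area at least $2^{-O(\varphi)}$. These terms therefore sum to $O(\varphi)$. Furthermore,
$$m\log_2\varphi=m\log_2m+m\log_2(\varphi/m)\leqslant m\log_2m+\varphi.$$
Finally, every number is computed from a bounded number of input coefficients, entries of the unimodular transformation, array entries and tabulated powers of two. We have proved the following result.

**Theorem 1.** *For $d=2$, Problem 1 can be solved deterministically with $O(\varphi+m\log m)$ arithmetic operations in total, on rational numbers of size $O(\varphi)$.*

## 5 An Online Feasibility Algorithm in Fixed Dimension

We solve Problem 2 by induction on $d$, the case $d=0$ being trivial. Given a basis $u_1,\dots,u_d$ of $\mathbb Z^d$, consider for $i=1,\dots,d$ the following linear system in $2d$ real variables:
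$$x,x'\in P,\qquad u_j^t(x'-x)=0\ \text{ for }j<i,\qquad u_i^t(x'-x)=d. \tag{$C_i$}$$
Solutions of these systems can be rounded in the manner of Babai's nearest-plane method [1].

**Lemma 5.** *From solutions $(x_i,x_i')$ of $(C_i)$, $i=1,\dots,d$, an integer point of $P$ can be computed with $O(1)$ operations.*

*Proof.* For $\tau\in[0,1]^d$, the point $z=\frac1d\sum_i\big(x_i+\tau_i(x_i'-x_i)\big)$ lies in $P$. By the equations of the systems, $u_j^tz$ equals $\tau_j$ plus an affine function of $\tau_1,\dots,\tau_{j-1}$. We choose $\tau_1,\dots,\tau_d\in[0,1)$ in this order such that each $u_j^tz$ is an integer. Since the $u_j$ form a basis of $\mathbb Z^d$, the point $z$ is integral. ∎

Put $\kappa=d\cdot d!\,\gamma^d$. The algorithm works in phases. A phase begins by applying Lemma 2 to the current polytope $P$. If $P$ is not full-dimensional, we report infeasibility from now on. Otherwise we run the LLL algorithm for the matrix $E$, *starting from the basis of the previous phase*. The first phase starts from the unit vectors. We obtain a basis with (3), compute $w_{u_1}(P)$ by linear programming, and distinguish two cases.

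If $w_{u_1}(P)>\gamma\kappa^2$, we call the phase *wide*. We start the algorithm of Lemma 3 for each of the systems $(C_i)$, and feed it all earlier constraints and then the arriving ones. As long as all $d$ systems are solvable, we answer with Lemma 5. When a constraint makes one of them unsolvable, a new phase begins, and that phase gives the answer.

If $w_{u_1}(P)\leqslant\gamma\kappa^2$, this phase is the last one, and we branch as in [11]. The integer points of $P$ lie on at most $\gamma\kappa^2+1$ hyperplanes $u_1^tx=\delta$ with $\delta\in\mathbb Z$. In the variables $u_2^tx,\dots,u_d^tx$, each hyperplane gives an instance of Problem 2 in dimension $d-1$ with parameter $O(\varphi)$. Its constraints are the given ones and those of the original box. We run the first instance until it becomes infeasible. Then we start the second one, feed it all constraints so far, and continue in this way. An infeasible instance stays infeasible, so $P$ has no integer point once all hyperplanes are used up.

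### Analysis

To bound the number of phases, we use the products
$$\Omega_i(P)=\omega_1(P)\cdots\omega_i(P),\qquad i=1,\dots,d.$$
None of them increases when $P$ shrinks. The next lemma shows that a wide phase removes a constant fraction of the *bits* of one of them.

**Lemma 6.** *Suppose that a wide phase begins with the polytope $P$, and that $(C_i)$ is unsolvable for a full-dimensional polytope $P'\subseteq P$. Then*
$$\Omega_i(P')\leqslant\Omega_i(P)^{1-1/(2d)}.$$

*Proof.* The compact convex set $S=\{(u_1^ty,\dots,u_i^ty)\mid y\in P'-P'\}$ does not contain $(0,\dots,0,d)$. Hence there is a $g\in\mathbb R^i$ with $g^tz<d\,g(i)$ for all $z\in S$. Since $0\in S$, we have $g(i)>0$, and we scale $g$ such that $g(i)=1$.

Consider the norm on $\mathbb R^i$ which assigns to $z$ the width of $P'$ along $z(1)u_1+\dots+z(i)u_i$. In this norm, $g$ has length less than $d$, and the $j$-th unit vector has length at most $w_{u_j}(P)$. The unit ball thus contains $\pm g/d$ and, for $j<i$, the $j$-th unit vector multiplied by $\pm1/w_{u_j}(P)$. The convex hull of these points has volume
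$$\frac{2^i}{i!\;d\;\prod_{j<i}w_{u_j}(P)}.$$
The $j$-th successive minimum of this norm is at least $\omega_j(P')$, because it is taken over a sublattice of $\mathbb Z^d$. Minkowski's second theorem and (3) now give
$$\Omega_i(P')\leqslant i!\;d\prod_{j<i}w_{u_j}(P)\leqslant\kappa\,\frac{\Omega_i(P)}{\omega_i(P)}.$$
The phase is wide, so (3) also gives $\omega_i(P)\geqslant\omega_1(P)>\kappa^2>1$. Hence $\Omega_i(P')\leqslant\Omega_i(P)\,\omega_i(P)^{-1/2}$. The assertion follows from $\omega_i(P)\geqslant\Omega_i(P)^{1/i}\geqslant\Omega_i(P)^{1/d}$. ∎

For the initial box, $\log_2\Omega_i=O(\varphi)$. At the beginning of a wide phase, $\log_2\Omega_i\geqslant1$. By Lemma 6, each index $i$ can therefore end only $O(\log\varphi)$ phases, and there are $O(\log\varphi)$ phases altogether. Apart from basis reduction and recursion, a phase takes $O(m)$ operations by Lemmas 2, 3 and 5.

We bound all basis reductions together with the potential $\Phi$. Let $E$ and $E'$ be the matrices of two consecutive phases, which belong to polytopes $P\supseteq P'$. By (2),
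$$\|E'u\|\leqslant\sqrt d\;w_u(P')\leqslant\sqrt d\;w_u(P)\leqslant\sqrt d\;2^{d+1}\|Eu\|\qquad\text{for all }u\in\mathbb R^d.$$
So $E'E^{-1}$ has bounded operator norm, and replacing $E$ by $E'$ multiplies $\Phi$ by at most a constant. Initially $\Phi\leqslant2^{O(\varphi)}$. At all times $\Phi\geqslant2^{-O(\varphi)}$, because the Gram determinants are positive and the entries of the current matrix have a common denominator of size $O(\varphi)$. By Proposition 1, all phases together make $O(\varphi+\log\varphi)$ exchange steps, and they spend $O(\varphi)$ operations on basis reduction. By the remark after that proposition, the sizes of the bases do not accumulate from phase to phase.

The last phase runs a constant number of instances of dimension $d-1$. Each has at most $m+2d$ constraints of size $O(\varphi)$, so induction completes the proof of the following result.

**Theorem 2.** *For every fixed $d$, Problem 2 can be solved deterministically with $O(\varphi+m\log\varphi)$ arithmetic operations in total, on rational numbers of size $O(\varphi)$.*

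## 6 Optimizing in Three Variables

One might hope for a common generalization of Theorems 1 and 2. The obstacle is that, with a third variable, new constraints can make all earlier ones irrelevant without restricting the first two variables.

Let $M=2^\varphi$ and $T=3M^3$. Suppose that pairs of integers $0<a_k,b_k<M$, $k=1,\dots,n$, arrive one at a time. We minimize $x(3)$ in a box of half-width at least $(n+1)T$, and first insert the four constraints $|x(1)|,|x(2)|\leqslant M$. When the $k$-th pair arrives, we write $y_k=a_kx(1)+b_kx(2)$ and insert
$$x(3)\geqslant kT+y_k,\qquad x(3)\geqslant kT+M(1-y_k).$$
Together they say that $x(3)\geqslant kT+g_k$, where $g_k=\max\{y_k,M(1-y_k)\}$.

At integer points with $|x(1)|,|x(2)|\leqslant M$ we have $1\leqslant g_k\leqslant T$. So at these points the two new constraints imply those of all earlier pairs. If $y_k\leqslant0$, then $g_k\geqslant M>\gcd(a_k,b_k)$. Otherwise $g_k=y_k\geqslant\gcd(a_k,b_k)$, and equality is attained with $|x(1)|,|x(2)|\leqslant M$. The optimum therefore has $x(3)=kT+\gcd(a_k,b_k)$, and $x(1),x(2)$ are Bézout coefficients. Further variables can be left unused. This proves the following.

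**Theorem 3.** *For every $d\geqslant3$, answering $n$ arbitrary extended gcd problems on $\varphi$-bit numbers, each before the next one is revealed, reduces to one instance of Problem 1 with $2n+4$ constraints of size $O(\varphi+\log n)$. The reduction takes $O(n+\varphi)$ operations.*

Theorem 3 is a reduction and gives no unconditional lower bound. With $n=\varphi$, it shows that the bound of Theorem 1 for $d=3$ would yield greatest common divisors at an average cost of $O(\log\varphi)$ operations on $O(\varphi)$-bit numbers, far below that of any method known to us. We leave open whether the logarithmic factors in Theorems 1 and 2 can be removed.

## References

1. L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6(1):1–13, 1986.
2. L. Buzer. A linear incremental algorithm for naive and standard digital lines and planes recognition. *Graphical Models*, 65(1–3):61–76, 2003.
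3. J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
4. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.
5. F. Eisenbrand. Fast integer programming in fixed dimension. In *ESA 2003*, volume 2832 of *LNCS*, pages 196–207. Springer, 2003.
6. F. Eisenbrand and S. Laue. A faster algorithm for two-variable integer programming. In *ISAAC 2003*, volume 2906 of *LNCS*, pages 290–299. Springer, 2003.
7. F. Eisenbrand and G. Rote. Fast 2-variable integer programming. In *IPCO 2001*, volume 2081 of *LNCS*, pages 78–89. Springer, 2001.
8. W. Harvey. Computing two-dimensional integer hulls. *SIAM Journal on Computing*, 28(6):2285–2299, 1999.
9. A. Y. Khintchine. *Continued Fractions*. Noordhoff, Groningen, 1963.
10. A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.
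11. H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.
12. N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.
13. M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23:166–204, 1981.
14. F. P. Preparata. An optimal real-time algorithm for planar convex hulls. *Communications of the ACM*, 22(7):402–405, 1979.
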